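\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}

\title{Efficiency in the Online Housing Market:\\ A Proof by One Three-Way Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online housing market of \citet{Lesca25}, an arbitrary number of agents with strict preferences arrive and depart over time, each bringing one item and leaving with one. Lesca proved that serial dictatorship in order of departure is the only deterministic online algorithm that is always Pareto optimal. It follows that no such algorithm is individually rational, or immune to delayed arrivals, or immune to early departures. We give a shorter proof, which adds identical agents to the market and finds an improving three-way trade by counting. The same trade proves Lesca's characterization of the safe serial dictatorship. A small variation shows that, in the first characterization, it is enough to exclude improving swaps between two agents.
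\end{abstract}

\section{Introduction}

A housing market \citep{SS74} consists of agents who each own one indivisible item and who trade without money. When preferences are strict and everyone is present at once, Gale's top trading cycle procedure is Pareto optimal, individually rational and strategy-proof. \citet{Lesca25} asked how much of this survives when agents come and go, so that each must be served before later arrivals are known.

His main result is that efficiency alone then determines the algorithm. With unrestricted strict preferences and no bound on the number of agents, a deterministic online algorithm is always Pareto optimal only if it hands each departing agent her favorite available item. This rule is not individually rational, and it rewards both arriving late and leaving early. Lesca also characterized an individually rational variant, in which efficiency is required only among \emph{safe} allocations. We reprove these results in full.\footnote{They are Propositions~3 and~4, Corollary~13 and Proposition~14 in the long version of \citet{Lesca25}, whose numbering we use. That paper also designs several incentive compatible mechanisms, which we do not revisit.}

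The argument is as follows. Suppose that agent $j$ leaves with $x$ although she prefers an available item $y$. Let a crowd of identical agents arrive just afterwards. Everyone prefers the new items to the old ones, except that the new agents rank $x$ first. There are too few old items for the crowd, so some new agent ends up with a new item $z$. This agent wants $x$, the holder of $x$ wants $y$, and the holder of $y$, whoever she is, wants $z$. The outcome is therefore inefficient.

\subsection*{Outline}

Section~\ref{secRelated} compares this argument with earlier work, and Section~\ref{secPrelim} recalls the model. Section~\ref{secSD} proves the characterization and the resulting impossibility. Section~\ref{secSafe} treats safe allocations. No outside result is used in the proofs.

\section{Related Works}\label{secRelated}

We first mention results on offline markets, and then turn to the online setting and the original proof.

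\subsection{Offline Housing Markets}

\citet{Ma94} characterized top trading cycles by Pareto optimality, individual rationality and strategy-proofness. \citet{Ekici24} showed that Pareto optimality can be weakened there to pair efficiency, which only excludes mutually beneficial swaps. \citet{DK25} showed that the two notions coincide for monotonic non-wasteful rules. Proposition~\ref{propPair} below borrows this notion. Serial dictatorships in which choices are restricted so as to preserve individual rationality were studied by \citet{BKP22}.

\subsection{Online Allocation and the Original Proof}

\citet{AW19} characterize lotteries over online serial dictatorships by strategy-proofness and ex post efficiency, in a fair division model where items arrive over time. \citet{Highsmith26} considers agents who must be matched on arrival, and observes that greedy assignment conflicts with efficiency when indifferences are allowed.

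For the online housing market, the only earlier proof we know is that of \citet{Lesca25}. It takes the earliest agent $j$ on whom an algorithm differs from serial dictatorship. Every agent who leaves after $j$ is given a personal dummy partner. She ranks her partner's item first, and the partner's ranking is tailored to what the algorithm gave her in the original instance. Pareto optimality is used a first time to determine the entire allocation in the enlarged instance, and a second time to reach a contradiction from a swap between $j$ and one dummy.

We keep Lesca's idea of adding, just after $j$ leaves, agents who bring attractive items and create a demand for the item that $j$ took. What we remove is the step that determines the allocation, together with the pairing and the tailored rankings that it needs. Our added agents all have the same ranking, and \emph{every} way of completing the allocation contains an improving trade. The proofs that the two procedures are efficient are the usual lexicographic ones, as in Lesca's paper.

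\section{Preliminary}\label{secPrelim}

An instance $I$ has a finite set $N$ of agents, of any size. Agent $i$ owns an item $e_i$, arrives at time $a_i$, leaves at time $d_i>a_i$, and has an arbitrary strict ranking $\succ_i$ of the items of the instance. We write $\succeq_i$ for ``$\succ_i$ or equal''. The arrival and departure times are distinct points of a fixed real interval.

Let $N_{<t}$ be the set of agents who arrive before time $t$, and let $E_{<t}$ be the set of their items. The truncated instance $I_{<t}$ consists of these agents, with their times unchanged and their rankings restricted to $E_{<t}$.

An allocation is a bijection $M$ from agents to items. It is \emph{compatible} if $M(i)\in E_{<d_i}$ for all $i$, and $\mathcal{M}(I)$ is the set of compatible allocations. An \emph{exchange algorithm} $\A$ maps each instance $I$ to an allocation $\A(I)\in\mathcal{M}(I)$, in which agent $i$ receives $\A_i(I)$.

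\begin{definition}
Algorithm $\A$ is online if $\A_i(I)=\A_i(I_{<d_i})$ for all $I$ and $i$.
\end{definition}

Two instances with the same truncation at $t$ also have the same truncation at every earlier time. Hence an online algorithm satisfies
\begin{equation}\label{eqPast}
I_{<t}=J_{<t}\quad\Longrightarrow\quad \A_i(I)=\A_i(J)\ \text{ whenever } d_i\le t.
\end{equation}

\begin{definition}
Allocation $M'$ dominates $M$ if $M'\ne M$ and $M'(i)\succeq_i M(i)$ for all $i$. For $\mathcal{S}\subseteq\mathcal{M}(I)$, an allocation is $\mathcal{S}$-Pareto optimal ($\mathcal{S}$-PO) if no member of $\mathcal{S}$ dominates it.
\end{definition}

\begin{definition}
Allocation $M$ is individually rational (IR) if $M(i)\succeq_i e_i$ for all $i$. An algorithm is IR if all its outputs are.
\end{definition}

\begin{definition}
An algorithm is $a$-IC if no agent can ever obtain an item she strictly prefers by reporting any ranking together with an arrival time in $[a_i,d_i)$. It is $d$-IC if no agent can do so by reporting any ranking together with a departure time in $(a_i,d_i]$. In both cases the rest of the instance is unchanged.
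\end{definition}

\section{Serial Dictatorship in Order of Departure}\label{secSD}

Given the items assigned to the agents who leave before $j$, call an item \emph{available} to $j$ if it lies in $E_{<d_j}$ and none of these agents received it. In a compatible allocation, every agent receives an available item. The procedure SD treats the agents by increasing departure time and gives each her favorite available item.\footnote{This is Algorithm~1 of \citet{Lesca25} with the ascending departure permutation $\delta$.} Some item is always available, because $N_{<d_j}$ contains $j$ as well as everyone who left before her.

\subsection{The Characterization}

We begin with the easy direction.

\begin{proposition}\label{propSD}
SD is online and returns an $\mathcal{M}(I)$-PO allocation for every instance $I$.
\end{proposition}

\begin{proof}
The choices made up to time $d_j$ depend only on $I_{<d_j}$, so SD is online. Take any compatible allocation $M'$ other than the output $M$, and let $j$ be the first agent to leave with $M'(j)\ne M(j)$. Then $M'(j)$ was available when $j$ chose $M(j)$. Thus $M(j)\succ_j M'(j)$, and $M'$ does not dominate $M$.
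\end{proof}

The converse is the main theorem.

\begin{theorem}[Lesca]\label{thmMain}
SD is the only online exchange algorithm that returns an $\mathcal{M}(I)$-PO allocation for every instance $I$.
\end{theorem}

\begin{proof}
Let $\A$ be an online algorithm other than SD. Then, in some allocation $\A(I)$, an agent $j$ receives an item $x$ although she prefers an available item $y$. Put $t=d_j$ and $m=|N_{<t}|$, and call the agents and items of $I_{<t}$ \emph{old}. Since the old item $y$ is still unassigned after time $t$, some old agent has yet to leave.

Form an instance $J$ by adding $m$ \emph{new} agents, with their $m$ new items, to $I_{<t}$. Between time $t$ and the next departure of an old agent, they all arrive and then they all leave. The rankings in $J$ are as follows, with unspecified comparisons settled arbitrarily:
\[
\begin{array}{ll}
\text{each old agent:} & \text{new items}\ \succ\ \text{old items, in her original order};\\[2pt]
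\text{each new agent:} & x\ \succ\ \text{new items}\ \succ\ \text{other old items}.
\end{array}
\]

Let $M=\A(J)$. Since $J_{<t}=I_{<t}$, implication~\eqref{eqPast} shows that $M(j)=x$ and that $y$ goes to an agent $k$ who leaves after $t$. As $j$ holds one of the $m$ old items, one of the $m$ new agents, say $\ell$, holds a new item $z$. The items $x,y,z$ are distinct, hence so are their holders $j,k,\ell$, and
\[
y\succ_j x,\qquad z\succ_k y,\qquad x\succ_\ell z .
\]
Let $M'$ be obtained from $M$ by giving $y$ to $j$, $z$ to $k$ and $x$ to $\ell$. It dominates $M$. It is also compatible, because $y$ is old and both $k$ and $\ell$ leave after the last arrival. So $\A(J)$ is not $\mathcal{M}(J)$-PO.
\end{proof}

\subsection{The Impossibility}

One instance with two agents now yields all three incompatibilities.\footnote{The same instance occurs inside the proof of Proposition~12 of \citet{Lesca25}.}

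\begin{corollary}[Lesca]\label{corImp}
An online exchange algorithm that returns an $\mathcal{M}(I)$-PO allocation for every instance $I$ is not IR, not $a$-IC and not $d$-IC.
\end{corollary}

\begin{proof}
By Theorem~\ref{thmMain}, the algorithm is SD. Let $a_1<a_2<d_1<d_2$, and let both agents prefer $e_2$ to $e_1$. Agent~1 takes $e_2$ and agent~2 is left with $e_1$, which violates IR. Agent~2 keeps $e_2$ if she reports an arrival in $(d_1,d_2)$, and also if she reports a departure in $(a_2,d_1)$. This violates $a$-IC and $d$-IC, respectively.
\end{proof}

\begin{example}
In this instance, suppose that an algorithm protects agent~2 by sending agent~1 away with $e_1$. The proof of Theorem~\ref{thmMain} adds agents 3 and 4 with the ranking $e_1\succ e_3\succ e_4\succ e_2$, and extends the old rankings to $e_3\succ e_4\succ e_2\succ e_1$. One of agents 2, 3 and 4 must receive $e_2$, her last choice, and one of agents 3 and 4 must receive $e_3$ or $e_4$. These two agents and agent~1 all gain from a three-way trade.
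\end{example}

\subsection{Pair Efficiency}

Call a compatible allocation \emph{pair efficient} if no two agents can both gain by swapping their items while keeping the allocation compatible. This is weaker than being $\mathcal{M}(I)$-PO. Changing one ranking in the proof gives the following strengthening of Theorem~\ref{thmMain}, which is not needed elsewhere in the paper.

\begin{proposition}\label{propPair}
SD is the only online exchange algorithm that returns a pair efficient allocation for every instance.
\end{proposition}

\begin{proof}
SD qualifies by Proposition~\ref{propSD}. For any other online algorithm, build $J$ as in Theorem~\ref{thmMain}, but let the new agents rank $x$ first and $y$ second. Agents $k$ and $\ell$ exist as before. If $k$ is new, then $j$ and $k$ gain by swapping. If $k$ is old, then $k$ and $\ell$ do. Either swap is compatible, since $y$ is old and both $k$ and $\ell$ leave after the last arrival.
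\end{proof}

\section{Safe Serial Dictatorship in Order of Departure}\label{secSafe}

To recover individual rationality, Lesca compares an outcome only with allocations that could still be completed in an IR way if arrivals stopped at any departure.

\begin{definition}
Allocation $M$ is safe if, for every agent $i$, some IR allocation of $I_{<d_i}$ agrees with $M$ on all agents who leave at or before $d_i$. We call such an allocation a witness at $d_i$. The set of safe allocations is denoted by $\mathcal{S}(I)$.
\end{definition}

Safe allocations are IR and compatible. Given the items assigned to the agents who leave before $j$, call an item $y$ \emph{safe} for $j$ if some IR allocation of $I_{<d_j}$ keeps these assignments and gives $y$ to $j$. A safe item is available, and an allocation is safe exactly when every agent receives a safe item.

The procedure SSD treats the agents by increasing departure time and gives each her favorite safe item.\footnote{This is Algorithm~3 of \citet{Lesca25} with the permutation $\delta$.} Such an item exists. For the first agent to leave, her own item is safe. For a later agent $j$, extend the witness at the previous departure by giving their own items to the agents who have arrived since. The item that this allocation gives to $j$ is safe.

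The trade of Theorem~\ref{thmMain} also characterizes SSD, once we check that it preserves safety.

\begin{theorem}[Lesca]\label{thmSafe}
SSD is the only online exchange algorithm that is IR and returns an $\mathcal{S}(I)$-PO allocation for every instance $I$.
\end{theorem}

\begin{proof}
The output of SSD is safe, hence IR. The proof of Proposition~\ref{propSD}, with ``safe'' in place of ``compatible'' and ``available'', shows that SSD is online and that its output is $\mathcal{S}(I)$-PO.

Let $\A$ be any other online IR algorithm. Its outputs are safe, since by~\eqref{eqPast} the allocation $\A(I_{<d_i})$ is a witness for $\A(I)$ at $d_i$. As $\A$ is not SSD, in some allocation $\A(I)$ an agent $j$ receives $x$ although she prefers a safe item $y$. This item is available, so we can construct $t$, $J$, $M$ and $M'$ as in the proof of Theorem~\ref{thmMain}. The allocation $M'$ dominates the IR allocation $M=\A(J)$, so it is IR. It also has a witness at every departure:
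\begin{itemize}
\item Before $t$, use the witness for $M$, since none of $j,k,\ell$ has left.
\item At $t$, use the allocation of $I_{<t}=J_{<t}$ which shows that $y$ is safe for $j$. It agrees with $M'$ on the earlier departures by~\eqref{eqPast}.
\item After $t$, use $M'$ itself, since by then all agents of $J$ have arrived.
\end{itemize}
Hence $M'\in\mathcal{S}(J)$, and $\A(J)$ is not $\mathcal{S}(J)$-PO.
\end{proof}

\section{Conclusion and Future Works}

Both of Lesca's characterizations follow from one fact: if a departing agent is denied an available item that she prefers, then enough identical arrivals force an improving three-way trade, whatever the algorithm does next.

Like the original proof, ours needs the freedom to add agents and to place their items at the top of existing rankings. It would be interesting to determine which efficient online algorithms exist when the number of agents is known in advance, or when preferences come from a restricted domain.

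\end{document}
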